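# Perturbed Best Replies in 2 × 2 Games: Convergence by the Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

Suppose two populations play a nondegenerate 2 × 2 game, each choosing a noisy best reply to the other's past frequencies. We give a short proof of the theorem of Kaniovski and Young that, when the perturbations are small, these frequencies converge almost surely. The only limit theorem used is the strong law for martingales. If the choice probabilities settle down at rate $t^{-1/2}$ or faster, the same law, applied to one quadratic form, excludes the unstable equilibrium. The original statement allows any rate $t^{-\kappa}$ with $\kappa>0$. We prove convergence at all these rates, and show by example that the exclusion is false for every $\kappa<1/2$.

## 1. A Problem of Coordination

Shoppers must decide which of two payment cards to carry, and merchants which one to accept. Each newcomer looks at some of the choices made on the other side of the market, and usually takes the card that seems to match them best. Do the market shares settle down? If they do, can they settle at the precarious division that leaves everyone indifferent?

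Fudenberg and Kreps (1993) proved convergence for learning processes of this kind in 2 × 2 games whose only equilibrium is mixed. Kaniovski and Young (1995, Theorem 2) also covered coordination games, such as the one just described. They relate the process to a differential equation, analyze that equation by Bendixson's theory, and exclude the unstable equilibrium by citing a general nonconvergence theorem. Benaïm and Hirsch (1999) independently obtained similar results by dynamical systems methods.

The shortest later route known to us replaces the planar analysis by a Lyapunov function (Hofbauer and Sandholm, 2002; Hofbauer and Hopkins, 2005). It still relies on a theorem about the limit sets of stochastic approximations (Benaïm, 1996), and on a nonconvergence theorem such as that of Pemantle (1990), whose proof uses invariant manifolds.¹

Here we dispense with all three ingredients. The law of large numbers shows that any smooth function of the current state is asymptotically a time average. Applied to four explicit functions, this gives convergence. Applied at a finer scale to one more, it excludes the unstable equilibrium. We use no differential equation, and assume no more smoothness than Kaniovski and Young do.

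Section 2 describes the process. Section 3 states the theorem and explains where the published wording needs correction. Section 4 proves three lemmas, and Section 5 gives the counterexample. The proof of the theorem is in the Appendix.

¹ Pemantle assumes more smoothness than the model provides. So does Theorem 2.2.4 of Raimond and Tarrès (2023) at a saddle point, and it also requires square-summable errors. Qiu *et al.* (2026) allow a $C^1$ mean field, but need an initial state with a density. Other nonconvergence results are given by Nevelson (1972) and Lazarev (1992).

## 2. Learning from Past Play

Fix a 2 × 2 game that is *nondegenerate* in the following sense. It has a completely mixed equilibrium $(\beta,\alpha)$, where the coordinates are the probabilities $x$ and $y$ with which Row and Column use strategy 1. After relabeling, Row strictly prefers strategy 1 exactly when $y>\alpha$, and one of two cases holds.

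*Case 1.* Column strictly prefers strategy 1 exactly when $x>\beta$. The pure equilibria $(0,0)$ and $(1,1)$ are stable, and the mixed one is unstable.

*Case 2.* Column strictly prefers strategy 1 exactly when $x<\beta$. The mixed equilibrium is the only one.

At time $t\ge1$ the two populations have taken $a_t=a_1+t-1$ and $b_t=b_1+t-1$ actions, of which proportions $X_t$ and $Y_t$ were strategy 1. The initial state is fixed, with $a_1,b_1\ge1$. Thus

$$X_{t+1}=X_t+\frac{\xi_t-X_t}{a_{t+1}},\qquad Y_{t+1}=Y_t+\frac{\psi_t-Y_t}{b_{t+1}}.\tag{1}$$

Given the history up to $t$, the next choices $\xi_t$ and $\psi_t$ are independent Bernoulli variables with means $p_t$ and $q_t$. We write $E_t$ for expectation given this history.

For example, let Row sample $n$ of Column's past actions without replacement. With probability $1-2\delta$ she plays a best reply to the sample, and otherwise she tosses a coin. Comparison with sampling with replacement gives $p_t=h(Y_t)+O(1/t)$, where

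$$h(y)=\delta+(1-2\delta)\,P\{\mathrm{Bin}(n,y)>\alpha n\}.$$

The derivative of $h$ is proportional to $y^k(1-y)^{n-k-1}$, with $k=\lfloor\alpha n\rfloor$. So for large $n$ the graph of $h$ is S-shaped and close to a step at $\alpha$. The general model keeps only these features.

## 3. Convergence of Perturbed Best Replies

Fix $\delta\ge0$ such that $\alpha,\beta\in(\delta,1-\delta)$. Call a family of functions $f_\varepsilon:[0,1]\to[0,1]$ a *smoothed step at* $\gamma$ if

(i) for small $\varepsilon$, the function $f_\varepsilon$ is nondecreasing, continuously differentiable, and first convex, then concave;

(ii) as $\varepsilon\to0$, $f_\varepsilon(u)$ tends to $\delta$ for $u<\gamma$ and to $1-\delta$ for $u>\gamma$.

Let $h_\varepsilon$ be a smoothed step at $\alpha$. In case 1 let $g_\varepsilon$ be a smoothed step at $\beta$. In case 2 let $x\mapsto g_\varepsilon(1-x)$ be a smoothed step at $1-\beta$. Following Kaniovski and Young, we call (1) a *perturbed best reply dynamic* if, for some $\kappa>0$,

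$$|p_t-h_\varepsilon(Y_t)|+|q_t-g_\varepsilon(X_t)|\le C_\varepsilon t^{-\kappa}.\tag{2}$$

We usually omit the subscript $\varepsilon$. A *crossing point* is a solution of $x=h(y)$, $y=g(x)$.

**THEOREM 1.** *Take a perturbed best reply dynamic of a nondegenerate 2 × 2 game. For each $\sigma>0$ there is $\varepsilon_\sigma>0$ such that the following holds for all $\varepsilon<\varepsilon_\sigma$ and all initial states.*

*Case 1. There are exactly three crossing points $(x^-,y^-)$, $(x^*,y^*)$, $(x^+,y^+)$. They lie within $\sigma$ of $(\delta,\delta)$, $(\beta,\alpha)$, $(1-\delta,1-\delta)$, respectively.*

*(a) The process converges almost surely to one of them.*

*(b) If $\kappa\ge1/2$, the limit is almost surely $(x^-,y^-)$ or $(x^+,y^+)$.*

*(c) If $p_t,q_t\in(0,1)$ almost surely for all $t$, then each of $(x^-,y^-)$ and $(x^+,y^+)$ is the limit with positive probability.*

*Case 2. There is exactly one crossing point $(x^*,y^*)$. It lies within $\sigma$ of $(\beta,\alpha)$, and the process converges to it almost surely.*

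This differs from the published statement in three respects, each of them necessary.

First, that statement asserts (b) for all $\kappa>0$, which is false by Section 5. The applications made by Kaniovski and Young, to sampling, mistakes, and payoff shocks, all satisfy (2) with $\kappa=1$ and are unaffected.

Second, it places the limit within $\sigma$ of a stable Nash equilibrium. In case 1 this follows from (b) when $\delta=0$. For fixed $\delta>0$ the bound must be $\sigma+\sqrt2\,\delta$.

Third, both limits need not occur without some condition as in (c). Under sampling without mistakes, for instance, strategy 1 is never played if too few instances of it are present at the start. Kaniovski and Young mention such a condition, and state (c) without proof, after their theorem.

The idea of our proof in case 1 is to measure both proportions from $(x^*,y^*)$ and watch their product, which is positive when the two populations lean the same way. A small positive product tends to grow. Hence either the state converges to $(x^*,y^*)$, or the populations eventually lean the same way forever, and then monotonicity forces convergence. To exclude the first possibility, we add a small square term to the product, so that the randomness of the choices contributes an upward drift. It follows that, on a path converging to $(x^*,y^*)$, a certain positive quantity would tend to zero while eventually exceeding its own past average. This is impossible.

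Several of the devices are old. Lemma 1 is essentially Lemma 3 of Kaniovski and Young, and we reprove it by a version of their chord argument. Lemma 2 is the classical martingale strong law. The function used in case 2 is a Lyapunov function of the kind used by Fudenberg and Kreps. Indefinite forms are the standard tool in Chetaev's instability theorem (see Hahn, 1967), and Nevelson and Hasminskii (1976) use time-rescaled quadratic forms to exclude unstable limits. Comparing upper and lower limits is familiar from monotone systems, the exponential change of scale from diffusions, and the coupling in (c) from urn theory (Hill *et al.*, 1980). Our contribution is to combine these devices so that the strong law does the work of the general theory.

## 4. Crossing Points and Time Averages

Put $\varphi=h\circ g$. Crossing points correspond to fixed points of $\varphi$.

**LEMMA 1.** *For small $\varepsilon$, the number and location of the crossing points are as in Theorem 1, and $h'(y^*)>3$, $|g'(x^*)|>3$. In case 1, $\varphi(x)-x$ is positive on $[0,x^-)\cup(x^*,x^+)$ and negative on $(x^-,x^*)\cup(x^+,1]$.*

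*Proof.* Let $f_\varepsilon$ be a smoothed step at $\gamma$. Its derivative rises and then falls, so

$$f_\varepsilon'(v)\ge\min\{f_\varepsilon'(u),f_\varepsilon'(w)\}\qquad(u\le v\le w).\tag{3}$$

Let $\varepsilon\to0$ and $u_\varepsilon\to u$ along a sequence. Together with the mean value theorem, (3) gives two facts.

(A) *If $u\ne\gamma$, then $f_\varepsilon(u_\varepsilon)$ tends to the value of the limiting step at $u$, and $f_\varepsilon'(u_\varepsilon)\to0$.* The first claim follows from monotonicity. For the second, say $u<\gamma$ and fix $u<v<w<\gamma$. The slope of the chord over $[v,w]$ tends to zero, while that over $[w,1]$ has a positive limit. By (3), the former eventually bounds $f_\varepsilon'(u_\varepsilon)$.

(B) *If $u=\gamma$ and $f_\varepsilon(u_\varepsilon)$ has a limit in $(\delta,1-\delta)$, then $f_\varepsilon'(u_\varepsilon)\to\infty$.* Indeed, for every small $r>0$ the chords over $[\gamma-r,u_\varepsilon]$ and $[u_\varepsilon,\gamma+r]$ have limiting slopes at least $c/r$, with $c>0$ independent of $r$.

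Now let $(x,y)$ be a limit of crossing points as $\varepsilon\to0$. If $x\ne\beta$, then (A) gives $y\in\{\delta,1-\delta\}$, so $y\ne\alpha$. Likewise $y\ne\alpha$ implies $x\ne\beta$. So either $(x,y)=(\beta,\alpha)$, or each coordinate is the value of the limiting step at the other. The second alternative gives $(\delta,\delta)$ or $(1-\delta,1-\delta)$ in case 1, and is impossible in case 2. Thus, for small $\varepsilon$, every crossing point is near one of the stated points. By (B) both slopes exceed 3 in absolute value at crossing points near $(\beta,\alpha)$, and by (A) both are less than 1 at the others.

The function $\varphi(x)-x$ is nonnegative at 0 and nonpositive at 1. In case 2 it is strictly decreasing, so it has one zero. In case 1, for small $\varepsilon$, it is negative at $(\delta+\beta)/2$ and positive at $(\beta+1-\delta)/2$. These points cut $[0,1]$ into three intervals, each containing a zero. The derivative is negative at all zeros in the outer intervals and positive at all zeros in the middle one. Hence each interval contains just one zero, and the signs are as stated. ∎

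For any sequence, write $\Delta u_t=u_{t+1}-u_t$ and $\langle u\rangle_t=(u_1+\dots+u_{t-1})/t$. Then

$$\Delta\langle u\rangle_t=\frac{u_t-\langle u\rangle_t}{t+1}.\tag{4}$$

We use two textbook facts (Williams, 1991, Chap. 12). An $L^2$-bounded martingale converges almost surely. And if $0<S_t\uparrow\infty$ and $\sum u_t/S_t$ converges, then $u_1+\dots+u_t=o(S_t)$ (Kronecker's lemma).

**LEMMA 2.** *Let $Z_t$ and $r_t>0$ be determined by the history up to $t$. Suppose that $\sum r_t=\infty$ and $(\Delta Z_t)^2\le Cr_t$ for a constant $C$. Put $d_t=E_t\Delta Z_t$. Then, almost surely,*

$$Z_t/t=\langle d\rangle_t+o(\langle r\rangle_t).$$

*Proof.* Let $S_t=r_1+\dots+r_t$. For $t\ge2$ we have $r_t/S_t^2\le1/S_{t-1}-1/S_t$, so $\sum r_t/S_t^2$ is at most the constant $2/r_1$. The martingale $\sum(\Delta Z_t-d_t)/S_t$ is therefore bounded in $L^2$. Apply Kronecker's lemma. ∎

Fix $\varepsilon$ as in Lemma 1, and move the origin to $(x^*,y^*)$ by setting

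$$z_t=(x_t,y_t)=(X_t-x^*,\,Y_t-y^*),\qquad\zeta_t=(\xi_t-x^*,\,\psi_t-y^*),$$

$$H(y)=h(y^*+y)-x^*,\qquad G(x)=g(x^*+x)-y^*.$$

The functions $H$ and $G$ are monotone and Lipschitz. They vanish at 0, and only there, since their slopes at 0 are nonzero. Equations (1) and (2) give

$$(t+1)\Delta z_t=\zeta_t-z_t+O(1/t),\qquad E_t\zeta_t=(H(y_t),G(x_t))+O(t^{-\kappa}),\tag{5}$$

with nonrandom constants. For a $C^1$ function $F$ on the translated square, define

$$TF=F+(H(y)-x)\,\frac{\partial F}{\partial x}+(G(x)-y)\,\frac{\partial F}{\partial y}.$$

**LEMMA 3.** *For each such $F$, almost surely $F(z_t)=\langle TF(z)\rangle_t+o(1)$.*

*Proof.* Let $Z_t=tF(z_t)$. By (5) and the uniform continuity of $\nabla F$,

$$\Delta Z_t=F(z_t)+(t+1)\big[F(z_{t+1})-F(z_t)\big]=F(z_t)+\nabla F(z_t)\cdot(\zeta_t-z_t)+o(1),$$

uniformly over histories. These increments are bounded and have conditional means $TF(z_t)+o(1)$. Apply Lemma 2 with $r_t=1$. ∎

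## 5. Slowly Vanishing Errors

Random fluctuations in the proportions have size about $t^{-1/2}$. An error term of larger order can cancel the instability over the whole range of these fluctuations.

**THEOREM 2.** *In case 1, let $\varepsilon$ be small, $0<\kappa<1/2$, and $\pi<1$. For any initial state there are choice probabilities satisfying (2) under which the process converges to $(x^*,y^*)$ with probability at least $\pi$.*

*Proof.* Let $(\tilde X_t,\tilde Y_t)$ follow (1) with constant probabilities $x^*$ and $y^*$. The martingale $\sum(\tilde\xi_t-x^*)/t^{1-\kappa}$ is bounded in $L^2$. By Kronecker's lemma $\tilde X_t-x^*=o(t^{-\kappa})$ almost surely, and similarly for $\tilde Y_t-y^*$. So for large $M$, with probability at least $\pi$,

$$|\tilde X_t-x^*|\le Ma_t^{-\kappa}\quad\text{and}\quad|\tilde Y_t-y^*|\le Mb_t^{-\kappa}\qquad\text{for all }t.\tag{6}$$

Define

$$p_t=\begin{cases}x^*&\text{if }|Y_t-y^*|\le Mb_t^{-\kappa},\\ h(Y_t)&\text{otherwise,}\end{cases}\qquad q_t=\begin{cases}y^*&\text{if }|X_t-x^*|\le Ma_t^{-\kappa},\\ g(X_t)&\text{otherwise.}\end{cases}$$

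Since $h$ and $g$ are Lipschitz, (2) holds. Generate both processes from the same uniform random numbers. On the event (6) they coincide forever, and converge to $(x^*,y^*)$. ∎

The errors in this example are functions of $(b_t,Y_t)$ and $(a_t,X_t)$ alone, as the original definition requires. The threshold $1/2$ in Theorem 1(b) is therefore exact.

## Appendix

*Proof of Theorem 1.* Lemma 1 gives the assertions about crossing points. We keep the notation of Section 4.

**Case 2.** Here $H$ is nondecreasing and $G$ is nonincreasing, so

$$V(x,y)=\int_0^yH(u)\,du-\int_0^xG(u)\,du$$

is positive except at the origin. Monotonicity also gives $V\le yH(y)-xG(x)$, and hence

$$TV=V+xG(x)-yH(y)\le0.$$

By Lemma 3, $V(z_t)\to0$. Thus $z_t\to0$ almost surely.

**Case 1(a).** Put $w(z)=xG(x)+yH(y)$. This function is positive except at the origin, and $w\ge3|z|^2$ near the origin by Lemma 1. We have

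$$Tx=H(y),\qquad Ty=G(x),\qquad T(xy)=w-xy.$$

Write $w_t=w(z_t)$, $P_t=x_ty_t$, and $m_t=\langle w-P\rangle_t$. By Lemma 3, almost every path satisfies

$$x_t=\langle H(y)\rangle_t+o(1),\qquad y_t=\langle G(x)\rangle_t+o(1),\qquad P_t=m_t+o(1).\tag{a1}$$

Fix such a path.

*Suppose that $\limsup P_t\le0$.* Then the nonnegative quantity $\langle w\rangle_t=P_t+\langle P\rangle_t+o(1)$ tends to zero. Since $G$ and $H$ are Lipschitz, $G(x)^2+H(y)^2$ is at most a constant times $w$. The Cauchy–Schwarz inequality and (a1) now give $z_t\to0$.

*Suppose that $\limsup P_t>0$.* Near the origin $w-2xy\ge2|z|^2$, and elsewhere $w$ is bounded away from zero. We can therefore choose $0<\rho<\limsup P_t$ so small that $w-2xy$ has a positive minimum on $\{\rho/2\le xy\le3\rho\}$. By (4) and (a1),

$$\Delta m_t=\frac{w_t-2P_t+o(1)}{t+1}.$$

For large $t$, then, $|\Delta m_t|<\rho$, and $\Delta m_t>0$ whenever $m_t\in[\rho,2\rho]$. As $m_t$ exceeds $\rho$ infinitely often, it eventually stays above $\rho$. Hence $\liminf|x_t|\ge\liminf P_t\ge\rho$.

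Since $\Delta x_t\to0$, the sign of $x_t$ is eventually constant. Say it is positive, the other case being symmetric. Let $\underline x>0$ and $\overline x$ be the lower and upper limits of $x_t$. From (a1) and monotonicity,

$$H(G(\underline x))\le\underline x\le\overline x\le H(G(\overline x)).$$

By the signs in Lemma 1, the first inequality forces $\underline x\ge x^+-x^*$, and the last forces $\overline x\le x^+-x^*$. Thus $X_t\to x^+$, and (a1) gives $Y_t\to y^+$.

**Case 1(b).** We must show that the event $A=\{z_t\to0\}$ is null. Near the origin $T(xy)\ge\frac52|z|^2$, while $T(x^2)=2xH(y)-x^2=O(|z|^2)$. So for a small fixed $\theta\in(0,\frac12]$ the form $Q=xy+\theta x^2$ satisfies

$$|Q|\le|z|^2\ \text{ everywhere},\qquad TQ\ge2|z|^2\ \text{ near the origin}.$$

Set

$$Z_t=tQ(z_t),\qquad d_t=E_t\Delta Z_t,\qquad\eta=\tfrac12\theta x^*(1-x^*),\qquad r_t=|z_t|^2+\eta/t.$$

Since $Q$ is quadratic, (5) gives

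$$\begin{aligned}\Delta Z_t&=Q(z_t)+(t+1)\big[\nabla Q(z_t)\cdot\Delta z_t+Q(\Delta z_t)\big]\\&=Q(z_t)+\nabla Q(z_t)\cdot(\zeta_t-z_t)+Q(\zeta_t)/t+O\big(|z_t|/t+t^{-2}\big).\end{aligned}\tag{a2}$$

In particular $(\Delta Z_t)^2=O(r_t)$ with a nonrandom constant. Also $\sum r_t=\infty$, so Lemma 2 applies.

On $A$ we have $(p_t,q_t)\to(x^*,y^*)$. The two choices are conditionally independent, so

$$E_tQ(\zeta_t)=(p_t-x^*)(q_t-y^*)+\theta E_t(\xi_t-x^*)^2\to2\eta.$$

Taking conditional expectations in (a2), we find that on $A$

$$d_t\ge(2-o(1))\,r_t-C|z_t|t^{-\kappa},\tag{a3}$$

where $C>0$ is nonrandom. We claim that

$$|z_t|t^{-\kappa}=o(r_t)\quad\text{almost surely on }A.\tag{a4}$$

For $\kappa>1/2$ this is immediate from $2\sqrt\eta\,|z_t|t^{-1/2}\le r_t$. The endpoint $\kappa=1/2$ is treated below. By (a3), (a4), and Lemma 2, almost surely on $A$,

$$r_t\ \ge\ Z_t/t\ \ge\ (2-o(1))\,\langle r\rangle_t.$$

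By (4), the positive sequence $\langle r\rangle_t$ is then eventually increasing. But on $A$ we have $r_t\to0$, and hence $\langle r\rangle_t\to0$. So $A$ is null.

*Proof of (a4) for $\kappa=1/2$.* Since $t|z_t|^2\ge|Z_t|$, it suffices to show that $Z_t\to\infty$ almost surely on $A$. The estimates that follow hold on $A$ for large $t$, with nonrandom constants.

Let $K=4C^2$. If $|Z_t|\ge K$, the last term of (a3) is at most $|z_t|^2/2$ in size. Thus

$$d_t\ge r_t\qquad\text{if }|Z_t|\ge K.\tag{a5}$$

In any case that term is at most $\eta/(2t)+C^2|z_t|^2/(2\eta)$. The conditional variance of $\nabla Q(z_t)\cdot\zeta_t$ is

$$(y_t+2\theta x_t)^2p_t(1-p_t)+x_t^2q_t(1-q_t)\ge c|z_t|^2$$

for some $c>0$. Hence $E_t(\Delta Z_t)^2\ge c|z_t|^2-o(1/t)$ by (a2). With $\lambda=3C^2/(2c\eta)$ we obtain

$$d_t+\tfrac\lambda3E_t(\Delta Z_t)^2\ge r_t.\tag{a6}$$

Let $f(u)=e^{\lambda u}$ on $[-K-1,K+1]$, continued on both sides by its tangent lines. Then $f$ is convex and Lipschitz, and $f'\ge c'$ for some $c'>0$. Moreover

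$$E_t\big[f(Z_{t+1})-f(Z_t)\big]\ge f'(Z_t)\,r_t\ge c'r_t.$$

When $|Z_t|\ge K$, this follows from convexity and (a5). When $|Z_t|<K$, it follows from (a6) and the inequality $e^u\ge1+u+u^2/3$ for $u\ge-1$, since every possible jump of $Z_t$ is $O(\sqrt{r_t})$ and so eventually smaller than $\min(1,1/\lambda)$. Lemma 2, applied to $f(Z_t)$, gives $f(Z_t)\ge(c'-o(1))\sum_{s<t}r_s\to\infty$. Thus $Z_t\to\infty$.

**Case 1(c).** By symmetry we need only consider $(x^+,y^+)$. We return to the original coordinates. Take $u\in(x^*,x^+)$. Since $h(g(u))>u$, there are $v,u',v'$ in $(0,1)$ with

$$u<u'<h(v),\qquad v<v'<g(u).$$

By (2), for large $t$ the inequalities $X_t\ge u$ and $Y_t\ge v$ imply $p_t\ge u'$ and $q_t\ge v'$.

Generate the choices as $\xi_t=\mathbf 1\{U_t\le p_t\}$ and $\psi_t=\mathbf 1\{U_t'\le q_t\}$, using independent uniform variables. Start two random walks from zero at time $n$, with steps $\mathbf 1\{U_t\le u'\}-u$ and $\mathbf 1\{U'_t\le v'\}-v$. Both have positive drift. By the strong law there is an $M$, independent of $n$, such that with probability at least $1/2$ both stay above $-M$ forever.

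The quantities $a_t(X_t-u)$ and $b_t(Y_t-v)$ have increments $\xi_t-u$ and $\psi_t-v$. With positive probability both players choose strategy 1 at every $t<n$. If $n$ is large, both quantities then exceed $M$ at time $n$. This event is independent of the two walks. When it occurs and both walks stay above $-M$, induction on $t$ shows that the increments dominate the steps of the walks and that $X_t\ge u$, $Y_t\ge v$ for all $t\ge n$. By (a), the limit is then $(x^+,y^+)$. ∎
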